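# Local Polynomial Corrections to Centered and Median Forests Saturate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local linear forest uses random forest weights as the kernel of a ridge-penalized local regression. With a classical kernel, raising the degree of the fit drives the convergence rate toward the parametric one. We show that forest kernels behave differently. We consider uniform covariates and infinite centered forests in dimension $d\ge2$, as well as median forests with equally likely split directions in dimension $d\ge3$. For every fixed degree $p$, we determine the exponent of the mean squared error. The upper bound covers all signals with Lipschitz $p$-th derivatives. The lower bound matches it up to logarithms, and holds for the single signal $e^{x_1}$, all depths above a constant, and all ridge penalties that do not depend on the noise. The exponent is given by a convergent product of Wallis type and is always less than $4/3$ times that of the uncorrected forest. As $d\to\infty$, the ratio tends to $\frac43(1-4^{-p-1})$. We also find the threshold depth for centered Gaussian confidence intervals, and show that averaging linear fits made within the leaves has a faster rate than a forest-weighted fit of any degree.

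## 1 Introduction

Random forests can be read as kernel smoothers, and the usual way to make a kernel smoother exploit smoothness is to fit a polynomial locally. Friedberg, Tibshirani, Athey and Wager (2021), henceforth FTAS, introduced local linear forests on this basis and proved a central limit theorem with an improved rate. They close by asking what further gains are available from higher-order smoothness.

A test case is
$$Y_i=\exp(X_{i1})+\varepsilon_i,\qquad X_i\sim U[0,1]^d. \tag{1}$$
With a classical kernel, a local polynomial of degree $p$ has mean squared error of order at most $n^{-(2p+2)/(2p+2+d)}$ on (1). In high dimension, this exponent is about $p+1$ times the one for $p=0$. One might expect a similar progression with forest weights.

We compute the actual progression for two standard models, centered and median forests. Let $q$ be the smallest probability with which a feature is chosen for a split, and set
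$$m_r=1-q+q2^{-r},\qquad \rho_p=\frac{m_1}{m_0}\cdot\frac{m_3}{m_2}\cdots\frac{m_{2p+1}}{m_{2p}}, \tag{2}$$
$$\tau_p=\tau(\rho_p),\qquad\text{where}\quad \tau(\rho)=\frac{2\log(1/\rho)}{\log2+2\log(1/\rho)}. \tag{3}$$
Our main result holds for uniform covariates and infinitely many trees, under Assumptions 1–3 below. Up to logarithmic factors, an unpenalized fit of degree $p$ on trees of depth $k$ has bias $\rho_p^k$, and its best mean squared error is $n^{-\tau_p}$. Ridge penalties cannot improve the exponent on (1), even if they are chosen separately for each coefficient and test point with knowledge of the signal.

The product (2) has a positive limit $\rho_\infty$. Writing $\tau_\infty=\tau(\rho_\infty)$, we obtain
$$\tau_0<\tau_1<\tau_2<\cdots<\tau_\infty<\tfrac43\,\tau_0,\qquad \lim_{q\to0}\frac{\tau_p}{\tau_0}=\frac43\left(1-4^{-p-1}\right). \tag{4}$$
In high dimension, the classical gains $2,3,4,\dots$ are thus replaced by $5/4,\ 21/16,\ 85/64,\dots$. The linear correction already collects three quarters of the improvement available from all degrees.

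We also prove a cruder bound for honest, balanced forests with data-driven splits and feature sampling. Suppose the correction uses a fixed set of features that the sampled candidates can miss. Then the worst-case bias of the resulting weights has a polynomial lower bound whose exponent does not depend on $p$.

### 1.1 Numerical Example

Table 1 evaluates the exponents when all features are equally likely to be split. With twenty features, no polynomial correction reaches the rate $n^{-0.09}$ on the analytic signal (1).

| $d$ | $\tau_0$ | $\tau_1$ | $\tau_2$ | $\tau_\infty$ | Linear fits within leaves | Classical kernel, $p=1$ | Classical kernel, $p=2$ |
|---|---|---|---|---|---|---|---|
| 2 | .454 | .531 | .550 | .556 | .576 | .667 | .750 |
| 5 | .233 | .281 | .292 | .296 | .319 | .444 | .545 |
| 20 | .068 | .084 | .088 | .089 | .099 | .167 | .231 |

*Table 1. Exponents of the mean squared error for $q=1/d$, computed from the formulas. The within-leaf column is the upper bound of Proposition 4.*

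### 1.2 Related Work

Bloniarz et al. (2016) proved consistency of local linear regression with forest weights. FTAS obtained a rate for a broad class of honest, regular trees. We are not aware of earlier lower bounds specific to forest-weighted fits of degree $p\ge1$.

The closest result is that of Klusowski (2021), who improved bounds of Biau (2012) and Duroux and Scornet (2018). He obtained the exponent $\tau_0$ for uncorrected centered and median forests, and proved it sharp for centered forests. This is our case $p=0$. Like him, we describe leaves through the binary digits of the test point. Arlot and Genuer (2014) found a related bias exponent for uniformly placed cuts.

Other constructions can exploit arbitrary smoothness. Zhang, Ji and Bradic (2024) attain minimax rates by balancing split directions and fitting polynomials within leaves. Cattaneo, Klusowski and Underwood (2023) do so at interior points by debiasing Mondrian forests. Zhang, Ji and Bradic, and also Bettinger, Portier and Saumard (2026), identify elongated cells as the weakness of randomly chosen split directions. We find an additional cost that arises when cells of different shapes enter one regression.

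## 2 Local Polynomial Forests

We observe $Y_i=\mu(X_i)+\varepsilon_i$ for $i=1,\dots,n$ and wish to estimate $\mu(x_0)$. Let $L$ be the leaf containing $x_0$ in a random tree, and let $\#L$ be the number of observations in it. The infinite forest has weights
$$\alpha_i=\mathbb E_{\text{tree}}\left[\frac{1\{X_i\in L\}}{\#L}\right],\qquad 0/0=0.$$
Write $u_i=X_i-x_0$. For $a\in\mathbb N^d$, where $\mathbb N$ includes zero, write $u^a=\prod_ju_j^{a_j}$ and $|a|=\sum_ja_j$. The local polynomial forest of degree $p$ is $\hat\mu(x_0)=\hat\theta_0$, where $\hat\theta$ minimizes
$$\sum_{i=1}^n\alpha_i\Big(Y_i-\sum_{|a|\le p}\theta_au_i^a\Big)^2+\sum_{1\le|a|\le p}\lambda_a\theta_a^2,\qquad\lambda_a\in[0,\infty]. \tag{5}$$
The criterion of FTAS is the case $p=1$ with a common penalty. An infinite penalty removes a regressor, so (5) includes screening of variables and interactions.

We break ties by minimizing $\sum_{a\ne0}\theta_a^2$, and we predict zero if all $\alpha_i$ vanish. Except in that last case,
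$$\hat\mu(x_0)=\sum_i\ell_iY_i,\qquad\sum_i\ell_i=1,\qquad\ell_i=0\ \text{ whenever }\alpha_i=0. \tag{6}$$

### 2.1 Centered and Median Splits

Trees are grown to depth $k$. Each node independently picks feature $j$ with probability $q_j>0$, and we label the features so that $q=q_1=\min_jq_j$. A *centered* tree cuts the chosen side at its midpoint. A *median* tree cuts it so that the numbers of observations in the two children differ by at most one, and leaves single observations uncut.

These trees do not use the responses, and their splits are asymptotically balanced at the depths used in Theorem 1. Unlike the trees of FTAS, they use the full sample and are tuned by depth. The number of leaves $2^k$ plays the role of the subsample size there.

### 2.2 The Cost of Pooling Leaves

We first explain (2) informally. Let $K_r=\sum_i\alpha_iu_{i1}^r$. A weighted regression of $u_{i1}^2$ on $(1,u_{i1})$ has intercept
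$$\frac{K_2^2-K_1K_3}{K_2-K_1^2},$$
whereas the target is zero. For a kernel with bandwidth $h$, both products in the numerator are $O(h^4)$.

A forest kernel has many bandwidths. Its leaves have width $2^{-N_1}$ with $N_1\sim\mathrm{Bin}(k,q)$, so $K_r$ has size roughly $m_r^k$. Higher moments are determined by rarer and wider leaves. Because $m_r$ is strictly log-convex, $K_1K_3$ dominates $K_2^2$ exponentially, and the intercept has size $(m_1m_3/m_2)^k$.

In effect, the slope is learned from unusually wide leaves and then used to recenter narrower ones. Each further coefficient is learned from wider leaves still, and contributes a factor $m_{2l+1}/m_{2l}$ that approaches one geometrically.

A proof must also rule out cancellation in the odd moments, and show that neither interaction terms nor penalties can remove this bias.

## 3 Asymptotic Theory

### 3.1 Main Result

**Assumption 1** (Sampling). The $X_i$ are independent and uniform on $[0,1]^d$. The $\varepsilon_i$ are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.

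**Assumption 2** (Trees). The forest is centered with $d\ge2$, or it is a median forest with $d\ge3$ and all $q_j=1/d$.

**Assumption 3** (Penalties). The $\lambda_a$ may depend on $n$, $k$, $x_0$, $\mu$ and the covariates, but not on the $\varepsilon_i$.

Conditionally on the covariates, the bias, variance and integrated risk are
$$B(x_0)=\sum_i\ell_i\mu(X_i)-\mu(x_0),\qquad\sigma_n^2(x_0)=\sigma^2\sum_i\ell_i^2,\qquad\mathcal R=\int_{[0,1]^d}(B^2+\sigma_n^2).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $p\ge0$ and $\bar\beta\in(0,1)$. There are positive constants $c,C,k_0$ and nonrandom sets $\Omega_k\subset[0,1]^d$ of volume at least $c$ with the following property. For large $n$, with probability at least $1-1/n$, the statements below hold simultaneously for all depths $k_0\le k\le\bar\beta\log_2n$ and all penalties.*

*(a) At every $x_0$,*
$$c\,\frac{2^k}{nk^{d-1}}\le\sigma_n^2(x_0)\le C\,\frac{2^k}n.$$

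*(b) If $\mu$ has Lipschitz derivatives of order $p$, then at every $x_0$,*
$$|B(x_0)|\le C_\mu\Big(\rho_p^k+\sum_{1\le|a|\le p}\sqrt{\lambda_a}\Big).$$

*(c) If $\mu(x)=e^{x_1}$, then at every $x_0\in\Omega_k$,*
$$|B(x_0)|\ge c\,k^{-(p+1)/4}\rho_p^k.$$

The constants depend only on $d,p,(q_j),\sigma$ and $\bar\beta$, except that $C_\mu$ also depends on $\mu$. Theorem 1 is proved in Appendix A, and its consequences in Appendix B.

**Corollary 2.** *Suppose Assumptions 1–3 hold, and fix $p\ge0$. For large $n$, the following hold with probability at least $1-1/n$.*

*(a) If $\mu$ has Lipschitz derivatives of order $p$, $k=\lfloor(1-\tau_p)\log_2n\rfloor$ and all $\lambda_a\le\rho_p^{2k}$, then $\mathcal R\le C_\mu n^{-\tau_p}$.*

*(b) If $\mu(x)=e^{x_1}$, then for every depth $k\ge k_0$ and all penalties,*
$$\mathcal R\ge c\,n^{-\tau_p}(\log n)^{-\max\{d-1,\,(p+1)/2\}}.$$

*Moreover, the exponents satisfy (4).*

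Theorem 1 also limits one route to sharpening the analysis of FTAS. Their proof bounds the curvature bias by the mean squared leaf radius, which here has order $m_2^k$. For $p=1$ and no penalty, part (c) shows that the bias is exponentially larger, since $\rho_1>m_2$. This happens even though their leaf distribution assumption holds, by (11) below. Their curvature bound therefore cannot be used for arbitrarily small penalties. This does not contradict their theorem, which prescribes a larger penalty and asserts a slower rate.

### 3.2 Pointwise Confidence Intervals

The same exponent determines how much undersmoothing is needed for inference.

**Corollary 3.** *Suppose Assumptions 1–3 hold, and let $k=\lfloor\beta\log_2n\rfloor$ with $0<\beta<1$.*

*(a) Suppose $\beta>1-\tau_p$, $\mu$ has Lipschitz derivatives of order $p$, and all $\lambda_a\le\rho_p^{2k}$. Then at every $x_0$,*
$$\frac{\hat\mu(x_0)-\mu(x_0)}{\sigma_n(x_0)}\Rightarrow N(0,1).$$

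*(b) Suppose $\beta<1-\tau_p$ and $\mu(x)=e^{x_1}$. For any penalties and any fixed $z>0$, the coverage of $\hat\mu(x_0)\pm z\sigma_n(x_0)$ tends to zero uniformly over $\Omega_k$. In particular, the limit in (a) fails on a set of fixed test points of positive volume.*

### 3.3 Fitting Within Leaves

The same trees give a better rate if each leaf is fitted before averaging.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold and $\mu$ has a Lipschitz gradient. Fit an ordinary linear regression in each leaf, and average the predictions at $x_0$ over trees of depth $\lfloor(1-\tau(m_2))\log_2n\rfloor$. For large $n$, this estimator has $\mathcal R\le C_\mu n^{-\tau(m_2)}$ with probability at least $1-1/n$. Moreover, $\tau(m_2)>\tau_\infty$.*

On (1), linear fits within leaves therefore beat (5) by a power of $n$, whatever fixed degree is used in (5).

## 4 Extension to Adaptive Splitting

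A weaker form of saturation holds without specifying where the cuts are made. Following Wager and Athey (2018), consider a forest that averages over all subsamples of size $s$ and over auxiliary randomness. Each subsample is divided at random into parts $\mathcal I$ and $\mathcal J$, and only observations in $\mathcal I$ receive weight.

**Assumption 4** (Honest trees with feature sampling). Trees are symmetric in the observation indices. Every leaf contains an $\mathcal I$-observation, and every split sends a fraction at least $\omega>0$ of the node's $\mathcal I$-observations to each child. Nodes draw candidate sets of features i.i.d., independently of the data. In deciding whether and where to split, a node may use all of the $\mathcal J$-data, but only the candidate features of the $\mathcal I$-data.

This allows both the CART criterion and the ridge residual criterion of FTAS, computed on $\mathcal J$.

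Suppose the correction uses only a fixed nonempty set $U$ of features. Whenever (5) has a unique solution, its weights have the form $\ell_i=\alpha_iP(u_i)$ for a polynomial $P$ in those features.

**Theorem 5.** *Suppose Assumptions 1 and 4 hold, $s/n\to0$, and a candidate set misses $U$ with fixed probability $\varpi>0$. Fix $p$ and $x_0$. There is $c>0$ such that the following holds with probability tending to one. Every polynomial $P$ of degree at most $p$ in the features $U$ with $\sum_i\alpha_iP(u_i)=1$ satisfies*
$$\max_{2\le|a|\le p+2}\Big|\sum_i\alpha_iP(u_i)u_i^a\Big|\ge c\,s^{-\log\varpi/\log(1-\omega)}.$$

The sum is the bias of the weights on the function $(x-x_0)^a$, and the exponent is free of $p$. If splits use the responses, changing the signal also changes the weights. In that case the theorem bounds the worst-case bias of the realized weights, and does not give a risk bound at a fixed signal. The proof is in Appendix C.

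## 5 Discussion

For the centered and median forests of Assumption 2, we have found the exact benefit of higher-order local corrections. Each additional degree helps, but the exponent never grows by a factor of $4/3$, and that constant is sharp as $d\to\infty$. Proposition 4 shows that part of the loss comes from pooling leaves of different shapes in one regression.

The exact exponents concern fixed $d$ and $p$, infinite forests, and penalties chosen without the noise. It would be useful to know whether a product like (2) also describes forests with greedy splits, for which Theorem 5 gives only a one-sided bound.

# Appendix

## A Proof of Theorem 1

We expand the bias as a sum over paths through the monomials, identify the heaviest paths, and show that their contributions do not cancel.

Write $e_j$ for the unit multi-indices, $\mathbf 1=(1,\dots,1)$, and $\delta=n^{-(1-\bar\beta)/3}$. We take the penalties finite. All bounds are uniform in them, so infinite penalties follow by taking limits.

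### Leaf geometry

With probability at least $1-1/n$, every axis-parallel box $R\subset[0,1]^d$ satisfies
$$\Big|\frac{\#R}n-\operatorname{vol}R\Big|\le C\Big(\sqrt{\frac{\operatorname{vol}R\,\log n}n}+\frac{\log n}n\Big). \tag{7}$$
To see this, apply Bernstein's inequality and a union bound to boxes with corners on the grid of mesh $1/n$. Any box lies between two grid boxes whose volumes differ by at most $2d/n$. From now on we work on this event, with $n$ large.

Suppose a cell $R$ at depth $t\le k$ has volume at least $2^{-t-1}$. By (7), every box $R'\subset R$ satisfies
$$\Big|\frac{\#R'}{\#R}-\frac{\operatorname{vol}R'}{\operatorname{vol}R}\Big|\le\delta\,2^{-(k-t)/2}. \tag{8}$$
A median cut of $R$ thus has relative position $\frac12+O(\delta2^{-(k-t)/2})$. These errors sum to $O(\delta)$, so by induction the volume condition holds for all cells. For centered trees it is immediate.

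Let $\xi=(\xi_1,\dots,\xi_k)$ be the features cut on the way to $x_0$. They are i.i.d. with law $(q_j)$. Let $N_j$ count the occurrences of $j$, and let $L_\xi$ be the resulting leaf. For both kinds of trees, $L_\xi$ has sides $2^{-N_j}(1+O(\delta))$ and contains $n2^{-k}(1+O(\delta))$ observations.

In the coordinates $w_j=2^{N_j}(x_j-x_{0j})$, the leaf is a box containing the origin, with sides in $[1/2,2]$. A monomial on the unit cube is a mixture of indicators of boxes. Hence, by (8), the sample and Lebesgue averages of any fixed polynomial in $w$ over the leaf differ by $O(\delta)$. Write $\operatorname{avg}_\xi$ for the sample average. By compactness of this family of boxes,
$$\operatorname{avg}_\xi\Big(\sum_{|a|\le p}\theta_aw^a\Big)^2\ge c\sum_a\theta_a^2\qquad\text{for all }\theta. \tag{9}$$

### The Gram matrix

Put $M(a)=\sum_jq_j2^{-a_j}$, so that $\mathbb E_\xi2^{-a\cdot N}=M(a)^k$. Let $\mathbb P_a$ be the law under which the $\xi_t$ are i.i.d. with probabilities $q_j2^{-a_j}/M(a)$. For each fixed $a$,
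$$\sum_i\alpha_iu_i^a=M(a)^k\hat\phi_a,\qquad\hat\phi_a=\mathbb E_a[\operatorname{avg}_\xi w^a],\qquad\sum_i\alpha_i|u_i^a|\le CM(a)^k. \tag{10}$$
In particular, $|\hat\phi_a|\le C$.

For $|a|,|b|\le p$, and with $\lambda_0=0$, define
$$G_{ab}=\sum_i\alpha_iu_i^{a+b},\qquad D_a^2=M(2a)^k+\lambda_a,\qquad H_{ab}=\frac{G_{ab}+\lambda_a1\{a=b\}}{D_aD_b}.$$
Apply (9) with coefficients $\theta_a2^{-a\cdot N}$ and average over $\xi$. This gives $G\succeq c\operatorname{diag}(M(2a)^k)$. By Cauchy–Schwarz,
$$\kappa(a,b):=\frac{M(a+b)}{\sqrt{M(2a)M(2b)}}\le1,$$
so the entries of $H$ are bounded. Thus
$$cI\preceq H\preceq CI. \tag{11}$$
For $p=1$ and zero penalty, the quantity that FTAS assume to be bounded below equals $1/(H^{-1})_{00}$, so (11) verifies their assumption.

Since $D_0=1$, the weights in (6) are
$$\ell_i=\alpha_i\sum_{|a|\le p}(H^{-1})_{0a}\,u_i^a/D_a. \tag{12}$$
Set $\psi_a=M(2a)^k/D_a^2\in(0,1]$. The off-diagonal entries of $H$ are then
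$$H_{ab}=\sqrt{\psi_a\psi_b}\;\hat\phi_{a+b}\,\kappa(a,b)^k. \tag{13}$$

We use the path form of Cramer's rule (see Jones and West, 2005):
$$(H^{-1})_{0a}=\sum_{\gamma:\,0\to a}(-1)^{|\gamma|}\frac{\det H_{\setminus\gamma}}{\det H}\prod_{(b,b')\in\gamma}H_{bb'}. \tag{14}$$
The sum is over sequences of distinct indices from $0$ to $a$, and the product is over the $|\gamma|$ steps of the sequence. The matrix $H_{\setminus\gamma}$ omits the visited rows and columns, and an empty determinant equals one. The formula follows by grouping the permutations in a cofactor according to the path they contain. By (11), every determinant ratio lies between two positive constants.

### The variance term

The leaf geometry gives $\alpha_i|u_i^a|\le C(2^k/n)M(a)^k$. Also $M(a)^k\le M(2a)^{k/2}\le D_a$. Hence (10)–(12) imply
$$\max_i|\ell_i|\le C2^k/n,\qquad\sum_i|\ell_i|\le C. \tag{15}$$
This proves the upper bound in (a).

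For the lower bound we count the observations that can receive weight, as in Lin and Jeon (2006). Each leaf lies in $x_0+\prod_j[-2^{1-N_j},2^{1-N_j}]$, and $N$ takes at most $(k+1)^{d-1}$ values. By (7), the union of all leaves containing $x_0$ therefore holds at most
$$Ck^{d-1}n2^{-k} \tag{16}$$
observations. Since $\sum_i\ell_i=1$, Cauchy–Schwarz completes the proof of (a).

### The heaviest paths

For any finite sequence $\gamma$ in $\mathbb N^d$ from $0$ to $a$, define
$$W(\gamma)=\sqrt{M(2a)}\prod_{(b,b')\in\gamma}\kappa(b,b').$$
Let $\mathcal A_j=\{le_j+z\mathbf 1:l,z\in\mathbb N\}$, and call $l$ the *level* of $le_j+z\mathbf 1$.

**Lemma A.1.** *For $r\ge1$, every path from $0$ to $re_j$ has $W(\gamma)\le\rho_{r-1}$. For $j=1$, equality holds exactly when the path stays in $\mathcal A_1$ and each step raises the level by zero or one.*

*Proof.* Give $\mathbb R^d$ the inner product $\langle v,v'\rangle=\sum_jq_jv_jv'_j$, and put $v_a=(2^{-a_1},\dots,2^{-a_d})$. Then $\kappa(a,b)$ is the cosine of the angle between $v_a$ and $v_b$.

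First suppose that every vertex has the form $le_j+z\mathbf 1$, where now $l\in\mathbb Z$. The associated vectors lie in one quadrant of a plane, and their polar angle is a strictly monotone function of $l$ alone. For positive angles with $x+y<\pi/2$, we have $\cos(x+y)<\cos x\cos y$. Splitting a jump into unit changes of level therefore strictly increases the product of cosines. Each of the unit intervals between levels $0$ and $r$ must be crossed, and any additional crossing strictly decreases the product.

The maximum is thus attained exactly when all increments are zero or one. For $j=1$ its value is
$$\sqrt{m_{2r}}\prod_{l=0}^{r-1}\frac{m_{2l+1}}{\sqrt{m_{2l}m_{2l+2}}}=\rho_{r-1}.$$
For other $j$, replace $q$ by $q_j\ge q$. This cannot increase the value, because
$$\frac{m_{2l+1}}{m_{2l}}=1-\frac{q4^{-l}}{2(1-q+q4^{-l})}$$
decreases in $q$. When $d=2$, every path has the form just considered.

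Now let $d\ge3$, so that $q\le1/3$. Any remaining path leaves $\mathcal A_j$ and returns. It therefore has two steps that join some $a\in\mathcal A_j$ to some $b\notin\mathcal A_j$.

For such a pair, there are $j'\ne j$ and $j''$ with $b_{j'}>b_{j''}$. Rescale $v_a$ so that its entries outside position $j$ equal one; its norm is then at most one. In positions $(j'',j')$, this vector is $(x,1)$ with $x\le1$, while $v_b$ is proportional to $(1,y)$ with $y\le1/2$. Its squared distance from the line spanned by $v_b$ is at least
$$q\,\frac{(1-xy)^2}{1+y^2}\ge\frac q5.$$
Hence $\kappa(a,b)^2\le1-q/5$. Since $M(2re_j)\le m_{2r}$, we get $W(\gamma)^2\le m_{2r}(1-q/5)^2$.

On the other hand, $m_0=1$ and every $m_l\ge1-q$, so
$$\frac{\rho_{r-1}^2}{m_{2r}}=\prod_{l=0}^{r-1}\Big(1-\frac{q(1-q)4^{-l-1}}{m_{2l}m_{2l+2}}\Big)\ge1-\frac q4-\frac q{12(1-q)}\ge1-\frac{3q}8>\Big(1-\frac q5\Big)^2.$$
Thus $W(\gamma)<\rho_{r-1}$. ∎

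### Curvature and regularization bias

Fix $r\ge1$. By (10) and (12),
$$\sum_i|\ell_i||u_{ij}|^r\le C\sum_a|(H^{-1})_{0a}|\Big(\kappa(a,re_j)\sqrt{M(2re_j)}\Big)^k.$$
Insert (13) and (14), and append the step $a\to re_j$ to each path. Lemma A.1 gives
$$\sum_i|\ell_i||u_{ij}|^r\le C\rho_{r-1}^k. \tag{17}$$
For $1\le|a|\le p$, the normal equations give
$$\sum_i\ell_iu_i^a=-\lambda_a(H^{-1})_{0a}/D_a. \tag{18}$$
This is $O(\sqrt{\lambda_a})$, the same order that FTAS obtain for their regularization term.

Now expand $\mu$ to order $p$ at $x_0$. Apply (18) to the nonconstant terms, and apply (17) with $r=p+1$ to the remainder. This proves (b).

### Asymmetry of the kernel

The lower bound needs test points at which the odd moments are not too small and have prescribed signs.

**Lemma A.2.** *For each $\eta>0$ there are $c_\eta>0$, $k_\eta$ and nonrandom sets $\Omega_k$ of volume at least $c_\eta$ such that, for $k\ge k_\eta$ and $x_0\in\Omega_k$,*
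$$-4\le k^{1/4}\hat\phi_{(2l+1)e_1}\le-1,\qquad k^{1/4}\big|\hat\phi_{(2l+1)e_1+z\mathbf 1}\big|\le\eta\qquad(0\le l\le p,\ 1\le z\le2p).$$

*Proof.* Let $Ty=2y\bmod1$ and $g_r(y)=\int_{-y}^{1-y}w^r\,dw$. The polynomial $g_r$ has degree exactly $r$. Its mean $\bar g_r$ over $[0,1]$ is zero for odd $r$ and positive for even $r$. Replacing sample averages by Lebesgue averages over centered leaves turns $\hat\phi_a$, at the test point $x$, into
$$\phi_a(x)=\mathbb E_a\prod_jg_{a_j}(T^{N_j}x_j).$$
Take $x$ uniform on $[0,1]^d$, and let $V_k$ be the vector with entries $k^{1/4}\phi_{(2l+1)e_1+z\mathbf 1}(x)$ for $0\le l\le p$ and $0\le z\le2p$.

*Step 1: Gaussian limits.* The law $Q_l=\mathbb P_{(2l+1)e_1+z\mathbf 1}$ does not depend on $z$. For fixed coefficients $\chi=(\chi_{lz})$, we can therefore write
$$S:=\chi^\top V_k=k^{1/4}\sum_l\sum_NQ_l(N)\,h_l(T^{N_1}x_1,\dots,T^{N_d}x_d),$$
$$h_l(y)=\sum_z\chi_{lz}\,g_{2l+1+z}(y_1)\prod_{j\ge2}g_z(y_j).$$
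Each $h_l$ has mean zero, because one of $z$ and $2l+1+z$ is odd. It is thus a finite sum of products $\prod_{j\in A}f_j(y_j)$ of mean-zero polynomials, with $A$ nonempty.

For mean-zero polynomials $f,g$ and uniform $y$,
$$|\mathbb E f(y)g(T^\nu y)|\le C2^{-\nu}. \tag{19}$$
Indeed, $f(y)$ is within $C2^{-\nu}$ of a function of the first $\nu$ binary digits of $y$, and these digits are independent of $T^\nu y$.

By (19), a product over $A$ contributes to $S$ a term whose second moment is at most $C\sqrt k$ times the largest atom of $(N_j)_{j\in A}$ under $Q_l$. That multinomial atom is always $O(k^{-1/2})$. It is $O(k^{-1})$ if $|A|\ge2$ and $d\ge3$. So the covariance matrices of $V_k$ are bounded, and for $d\ge3$ the products with $|A|\ge2$ are negligible in $L^2$.

It follows that $S=\sum_{\nu=0}^k\zeta_\nu+o_{L^2}(1)$, where $\zeta_\nu$ is a mean-zero function of

- $(T^\nu x_1,\dots,T^\nu x_d)$ if $d\ge3$, or
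- $(T^\nu x_1,T^{k-\nu}x_2)$ if $d=2$.

The supremum norm and Lipschitz constant of this function are at most $Ck^{1/4}\sum_{l,j}Q_l(N_j=\nu)$. These bounds have maximum $O(k^{-1/4})$ and sum $O(k^{1/4})$ over $\nu$.

Replace each $\zeta_\nu$ by its conditional expectation given the first $J=\lceil\log_2k\rceil$ digits of its arguments. This changes the sum by $O(k^{-3/4})$. The new terms are centered and $J$-dependent, with $\sum_\nu\mathbb E|\zeta_\nu|^3=O(k^{-1/4})$.

A sum of centered $J$-dependent variables with variance $v>0$ is within Kolmogorov distance $CJ^2v^{-3/2}\sum_\nu\mathbb E|\zeta_\nu|^3$ of $N(0,v)$ (Chen and Shao, 2004, Theorem 2.6). If instead the variance tends to zero, then $S\to0$ in probability. By the Cramér–Wold device, $V_k\Rightarrow N(0,\Sigma)$ along any subsequence on which $\operatorname{Cov}(V_k)\to\Sigma$.

*Step 2: Support of the limits.* We claim that $\chi^\top\Sigma\chi>0$ whenever some $\chi_{l0}\ne0$. We have
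$$\mathbb E[S\mid x_1]=k^{1/4}\sum_{l,\nu}Q_l(N_1=\nu)F_l(T^\nu x_1),\qquad F_l=\sum_{z\text{ even}}\chi_{lz}\,\bar g_z^{\,d-1}g_{2l+1+z}.$$
Each $F_l$ has mean zero. It is nonzero if $\chi_{l0}\ne0$, since the $g_r$ have distinct degrees.

Under $Q_l$, the count $N_1$ is binomial with success probability $q2^{-2l-1}/m_{2l+1}$, and these probabilities are distinct. Let $Z_l$ and $Z'_{l'}$ be independent counts with the laws indexed by $l$ and $l'$. The quantity $\sqrt k\,\mathbb P(Z_l-Z'_{l'}=\nu)$ is bounded uniformly in $k$ and $\nu$. For fixed $\nu$, it tends to zero if $l\ne l'$. If $l=l'$, the local limit theorem shows that it tends to a constant $c_l>0$ not depending on $\nu$. Dominated convergence and (19) give
$$\operatorname{Var}\mathbb E[S\mid x_1]\to\sum_lc_l\Gamma(F_l),\qquad\Gamma(F)=\int F^2+2\sum_{\nu\ge1}\int F\cdot(F\circ T^\nu).$$

Parseval's identity yields the formula of Kac (1946), in terms of the Fourier coefficients of $F$:
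$$\Gamma(F)=\sum_{\nu\in\mathbb Z\text{ odd}}\Big|\sum_{t\ge0}\hat F(2^t\nu)\Big|^2.$$
If $F$ is a nonconstant polynomial, integration by parts gives $\hat F(\nu)=\sum_{r\ge1}b_r\nu^{-r}$ for $\nu\ne0$. This sum is finite, and not all $b_r$ vanish. The inner sum in Kac's formula is then $\sum_rb_r(1-2^{-r})^{-1}\nu^{-r}$, which is nonzero for large $\nu$. So $\Gamma(F)>0$. Since $\operatorname{Var}S\ge\operatorname{Var}\mathbb E[S\mid x_1]$, the claim follows.

Let $v^*$ have entries $-2$ for $z=0$ and zero otherwise. By the claim, $v^*$ is orthogonal to the null space of every subsequential limit $\Sigma$. It therefore lies in the support of $N(0,\Sigma)$. The portmanteau theorem and a subsequence argument give
$$\liminf_{k\to\infty}\ \operatorname{vol}\Big\{x:\|V_k(x)-v^*\|_\infty<\tfrac12\min(\eta,1)\Big\}>0. \tag{20}$$

*Step 3: Return to the sample.* For centered trees, $\hat\phi_a=\phi_a+O(\delta)$, and $\delta\le2^{-(1-\bar\beta)k/3}$. The set in (20) therefore serves as $\Omega_k$.

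For median trees, remove from that set all $x$ such that $T^\nu x_j\notin[k^{-2},1-k^{-2}]$ for some $j$ and some $0\le\nu\le k$. This removes volume $O(1/k)$.

Call $\xi$ *spread* if, for every $t$, each feature occurs at most $(k-t)/2+k^{2/3}$ times among its last $k-t$ entries. Under $Q_l$, each feature has probability at most $1/(d-1)\le1/2$. By Hoeffding's inequality, $\xi$ is spread except with probability at most $dk\,e^{-2k^{1/3}}$.

Take a spread $\xi$. Compare the centered cell of $x_0$ with the median cell reached by the same left and right turns. Let $N_j(t)$ count the occurrences of $j$ among the first $t$ entries of $\xi$. By (8), a cut on feature $j$ at depth $t$ increases the larger of the two endpoint discrepancies in that feature by at most
$$C\delta\,2^{-N_j(t)-(k-t)/2}\le C\delta\,2^{k^{2/3}}2^{-N_j}.$$
The final discrepancy is therefore $o(k^{-2})2^{-N_j}$. So this median cell contains $x_0$ and equals $L_\xi$. Its rescaled moments differ from those of the centered cell by $o(k^{-2})$.

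Averaging under $Q_l$ gives $\hat\phi_a-\phi_a=o(k^{-1/4})$ for all the required indices, uniformly on the remaining set. ∎

### Wrapping up

Let $B_r=\sum_i\ell_iu_{i1}^r$, and set $\psi_{(p+1)e_1}=0$. For $1\le r\le p+1$,
$$B_r=(1-\psi_{re_1})\sum_{\gamma:\,0\to re_1}(-1)^{|\gamma|-1}\Delta_\gamma\,W(\gamma)^k\prod_{a\in\gamma^\circ}\psi_a\prod_{(b,b')\in\gamma}\hat\phi_{b+b'}. \tag{21}$$
Here the paths have distinct vertices, their interior vertices $\gamma^\circ$ have degree at most $p$, and the $\Delta_\gamma\in[c,C]$ are determinant ratios from (14). For $r\le p$, formula (21) follows by inserting (13) and (14) into (18), using $\lambda_a=(1-\psi_a)D_a^2$. For $r=p+1$, insert them into (12), use (10), and append the last step to $(p+1)e_1$.

Fix $x_0\in\Omega_k$. Let $r_*\le p+1$ be the first $r\ge1$ with $\psi_{re_1}\le1/2$. For $r\le r_*$, divide the paths in the sum in (21) into three groups.

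1. **The path $0,e_1,\dots,re_1$.** Its interior factors $\psi_a$ exceed $1/2$, and its $r$ moment factors are each at most $-k^{-1/4}$. It contributes at most $-ck^{-r/4}\rho_{r-1}^k$.

2. **Other paths with $W(\gamma)=\rho_{r-1}$.** By Lemma A.1, such a path has $r$ steps that raise the level. Their moment factors have indices $(2l+1)e_1+z\mathbf 1$ with $0\le z\le2p$. At least one has $z\ge1$, since otherwise distinctness of the vertices would force the path in group 1. By Lemma A.2, these paths contribute at most $C\eta k^{-r/4}\rho_{r-1}^k$ in absolute value.

3. **All remaining paths.** There are finitely many, and each has $W(\gamma)<\rho_{r-1}$. They contribute $O(e^{-ck}\rho_{r-1}^k)$.

None of these constants depends on $\eta\le1$ or on the penalties. Choosing first $\eta$ small and then $k_0$ large, we obtain
$$B_r\le0\quad(r<r_*),\qquad B_{r_*}\le-ck^{-r_*/4}\rho_{r_*-1}^k.$$
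Expand $\mu(x)=e^{x_1}$ to order $r_*$, and bound the remainder by (17):
$$B(x_0)=e^{x_{01}}\sum_{r=1}^{r_*}\frac{B_r}{r!}+O(\rho_{r_*}^k)\le-ck^{-r_*/4}\rho_{r_*-1}^k+C\rho_{r_*}^k.$$
Since $\rho_{r_*}<\rho_{r_*-1}$, the last term is negligible after enlarging $k_0$. Finally, $r_*\le p+1$ and $\rho_{r_*-1}\ge\rho_p$, which proves (c). ∎

## B Proofs of the Consequences

**Proof of Corollary 2.** Apply Theorem 1 with $\bar\beta=1-\tau_p/2$. The decreasing function $\rho_p^{2k}$ and the increasing function $2^k/n$ both equal $n^{-\tau_p}$ at $k=(1-\tau_p)\log_2n$. This gives (a). It also gives (b) for $k\le\bar\beta\log_2n$, because then
$$\mathcal R\ge c\Big(k^{-(p+1)/2}\rho_p^{2k}+k^{-(d-1)}2^k/n\Big).$$

Deeper leaves are contained in the cells at depth $\lfloor\bar\beta\log_2n\rfloor$. By (16), at most $C(\log n)^{d-1}n^{\tau_p/2}$ observations then receive weight. By (6), the variance is at least $c(\log n)^{-(d-1)}n^{-\tau_p/2}$, unless all weights vanish. In that case the squared bias is at least one. This completes (b).

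It remains to prove (4). Put $b_p=\log(1/\rho_p)$, which increases strictly in $p$. Since $\log(m_{2l}/m_{2l+1})\le q4^{-l}/(2(1-q))$,
$$b_0\ge\frac q2,\qquad b_\infty-b_0\le\frac q{6(1-q)}. \tag{22}$$
Hence $b_\infty\le b_0(4-3q)/(3-3q)$. Using $q\le1/2$, we find
$$\frac3{\tau_0}-\frac4{\tau_\infty}=-1+\frac{\log2}2\Big(\frac3{b_0}-\frac4{b_\infty}\Big)\le-1+\frac{3\log2}{4-3q}<0,$$
so $\tau_\infty<\frac43\tau_0$. As $q\to0$, we have $b_p\sim\frac q2\sum_{l=0}^p4^{-l}$, which gives the limit in (4). ∎

**Proof of Corollary 3.** Apply Theorem 1 with $\bar\beta=\beta$. By (15) and Theorem 1(a),
$$\frac{\max_i\ell_i^2}{\sum_i\ell_i^2}\le Ck^{d-1}2^k/n\to0.$$
Lindeberg's theorem, applied conditionally on the covariates, gives $\sum_i\ell_i\varepsilon_i/\sigma_n(x_0)\Rightarrow N(0,1)$. In case (a), Theorem 1 gives $B(x_0)/\sigma_n(x_0)\to0$, which proves the claim.

In case (b), it gives $|B(x_0)|/\sigma_n(x_0)\ge n^c$ on $\Omega_k$ for large $n$. The coverage statement follows from Chebyshev's inequality. The points that belong to infinitely many $\Omega_k$ form a set of volume at least $c$, and the central limit theorem fails at each of them. ∎

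**Proof of Proposition 4.** By (9), the linear fit within a leaf has weights of size $O(2^k/n)$ whose absolute values have a bounded sum. These weights reproduce affine functions. Averaging over trees gives variance $O(2^k/n)$ and absolute bias at most
$$C_\mu\sum_j\mathbb E_\xi4^{-N_j}\le dC_\mu m_2^k.$$
The stated depth balances the two terms. Finally, (22) and $q\le1/2$ give
$$\rho_\infty>\Big(1-\frac q2\Big)\Big(1-\frac q{6(1-q)}\Big)\ge1-\frac{3q}4=m_2,$$
and $\tau(\cdot)$ is strictly decreasing. ∎

## C Proof of Theorem 5

By balance, the path to $x_0$ has at most $t=\lfloor\log s/\log(1/(1-\omega))\rfloor$ splits. Draw $t+1$ candidate sets for this path in advance, and let $F$ be the event that all of them miss $U$. This event is independent of the data, and
$$\mathbb P(F)=\varpi^{t+1}\ge\varpi\,s^{-\log\varpi/\log(1-\omega)}.$$
Let $\alpha_i^0$ be the forest weights obtained by conditioning the auxiliary randomness on $F$. Then $\alpha_i\ge\mathbb P(F)\alpha_i^0$.

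Given $F$, membership in the leaf of $x_0$ is independent of the $U$-features of the $\mathcal I$-observations. Hence, for $a$ supported on $U$, the sum $\sum_i\alpha_i^0u_i^a$ has mean $\int_{[0,1]^d}(x-x_0)^a\,dx$. It is a $U$-statistic of order $s$ with kernel bounded by one, so its variance is at most $s/n$ (Hoeffding, 1948). All such moments of degree at most $2p+2$ therefore converge in probability to their Lebesgue counterparts.

Fix $j\in U$, and let $\|P\|$ be the sum of the absolute coefficients of $P$. The quadratic form $P\mapsto\int(x_j-x_{0j})^2P(x-x_0)^2\,dx$ is positive definite. So, with probability tending to one, all polynomials $P$ of degree at most $p$ in the features $U$ satisfy
$$\sum_i\alpha_iu_{ij}^2P(u_i)^2\ge c\,\mathbb P(F)\|P\|^2.$$
Expanding one factor of $P$ bounds the left side above by
$$\|P\|\max_{|a|\le p}\Big|\sum_i\alpha_iP(u_i)u_i^{a+2e_j}\Big|.$$
Finally, $1=\sum_i\alpha_iP(u_i)\le\|P\|$. The maximum is therefore at least $c\,\mathbb P(F)$. ∎
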